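\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vocab}{\mathcal{V}}
\newcommand{\Fbar}{\overline{F}}
\newcommand{\Abar}{\overline{A}}
\newcommand{\Flin}{F^{\mathrm{lin}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\title{The Dominant Fisher Eigenvalue under Weight Quantization:\\
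A Counterexample and Short Proofs of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the main theorem of Alekberli and Karimov, which asserts that
quantization noise of step $\Delta$ cannot lower the dominant eigenvalue of
the Fisher Information Matrix (FIM) by more than $O(\Delta^3)$, and
generically raises it. The theorem is false as stated, so it has no proof at
full strength. In a one-parameter logistic model satisfying all its
hypotheses, the eigenvalue falls almost surely, and its mean falls at leading
order by exactly the amount by which it is predicted to rise
(Proposition~\ref{prop:counter}). We give short proofs of what can be kept.
For the linearized score, which is what the original argument computes with,
all the conclusions hold with no remainder, and strict inflation needs no
genericity condition (Theorem~\ref{thm:linear}). For the exact noise-averaged
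FIM of a smooth model, we give necessary and sufficient conditions for the
asserted decomposition and eigenvalue bound (Theorem~\ref{thm:exact}). The
decomposition alone holds exactly for every smooth model once the Jacobian of
the quantizer is replaced by a suitable matrix $I+O(\Delta^2)$
(Proposition~\ref{prop:decomp}).
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Fisher Information Matrix measures how quickly a model's output
distribution changes with its parameters, and its largest eigenvalue gives
the rate in the most sensitive direction \cite{amari,martens}. For random
neural networks its spectrum was analysed by Pennington and Worah \cite{pw}
and by Karakida, Akaho and Amari \cite{kaa}. In work on quantization, the FIM
at the original weights is used to estimate the damage done by rounding them
\cite{fit}. A separate literature averages a function over small random
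perturbations of its argument. The leading correction is then a Laplacian;
see Bishop \cite{bishop}, An \cite{an} and Orvieto et al.\ \cite{orvieto}.
The closest calculation to ours is that of Rifai et al.\
\cite[Eq.~(18)]{rifai}, who expand a squared gradient norm under input noise.
They obtain a squared Hessian together with a third-derivative term of the
same order.

Alekberli and Karimov \cite{ak} ask how quantization changes the FIM itself.
Their Theorem~4.3 asserts that it adds a positive semidefinite matrix, up to
third order, and so inflates the dominant eigenvalue. Their proof expands the
score to first order and applies Weyl's inequality. We know of no other proof
or earlier correction. The argument cannot be simplified into a valid one,
because it omits two terms of the same order as the term it keeps, and these
can reverse the conclusion.

\paragraph{Contributions.} We establish four results, none of which relies on
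a result of \cite{ak}.
\begin{enumerate}[label=(\roman*)]
\item A counterexample to the theorem, valid both for a single draw of the
noise and after averaging (Proposition~\ref{prop:counter}).
\item A proof, in a few lines, of all its conclusions for the linearized
score. The bound is stronger than the asserted one and removes the
positive-definiteness hypothesis left open in \cite[Remark~4.4]{ak}
(Theorem~\ref{thm:linear}).
\item The second-order change in the dominant eigenvalue of the exact
averaged FIM, which identifies the smooth models for which the asserted bound
is true (Theorem~\ref{thm:exact}).
\item A remainder-free version of the asserted matrix decomposition, valid
for every smooth model (Proposition~\ref{prop:decomp}).
\end{enumerate}

\subsection{Motivation and Application: Thresholds for Quantized Models}

In \cite{ak} a normalized dominant eigenvalue serves as a monitoring
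statistic for language models, and inflation is offered as a qualitative
explanation for a large threshold measured on a 4-bit model. The results
below show that the direction of the effect depends on the model and its
weights. This agrees with the practical advice in \cite{ak} to calibrate at
the deployed precision. It also means that a full-precision eigenvalue is not
a safe lower bound for the quantized one.

\section{Preliminaries}
\label{sec:prelim}

Fix an input and a finite vocabulary $\Vocab$. Write $p_v(w)$ for the
probability of $v\in\Vocab$ at weights $w\in\R^d$, and $\theta$ for the
full-precision weights. Functions written without an argument are evaluated
at $\theta$. Norms are Euclidean or operator norms. Asymptotic statements
refer to $\Delta\to0$ with the model and $\theta$ fixed.

\begin{definition}[Fisher Information Matrix]
Let $s_v(w)=\nabla\log p_v(w)$ and $H_v(w)=\nabla^2\log p_v(w)$. As in
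\cite[Definition~2.1]{ak}, set
\[
  F(w)=\sum_{v}p_v(w)\,s_v(w)s_v(w)^\top,
  \qquad\text{and let }\lambda=\lmax(F(\theta)).
\]
\end{definition}

Although \cite{ak} calls this matrix empirical, its labels are drawn from the
model; see \cite{kunstner} for the distinction.

\begin{definition}[Quantization noise]
As in \cite[Definition~4.1]{ak}, let $\hat\theta=\theta+\epsilon$, where the
coordinates of $\epsilon$ are independent and uniform on
$[-\Delta/2,\Delta/2]$. The symbol $\E$ averages over $\epsilon$, so
$\E\epsilon=0$ and $\E\,\epsilon\epsilon^\top=\frac{\Delta^2}{12}I$. Put
\begin{equation}
  \Fbar=\E F(\hat\theta),
  \qquad
  Q=\E\sum_v p_v\,(H_v\epsilon)(H_v\epsilon)^\top
   =\frac{\Delta^2}{12}\sum_v p_vH_v^2 .
  \label{eq:Q}
\end{equation}
\end{definition}

\begin{assumption}[Regularity]
\label{ass:reg}
Each $p_v$ is positive and $C^2$ near $\theta$, and $\lambda>0$.
\end{assumption}

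This is the regularity used in \cite{ak}, and we assume it throughout.
Differentiating $\sum_vp_v(w)=1$ twice gives
$\sum_vp_v(H_v+s_vs_v^\top)=0$, which is the classical information identity
\begin{equation}
  \sum_v p_vH_v=-F.
  \label{eq:info}
\end{equation}

\begin{definition}[The inflation statements]
For a matrix $F^{(q)}$ depending on $\Delta$, consider
\begin{align}
  F^{(q)}&=J_q^\top FJ_q+Q_q+O(\Delta^3)
     &&\text{for some }Q_q\succeq0, \tag{I1}\label{I1}\\
  \lmax(F^{(q)})&\ge\lambda-O(\Delta^3), \tag{I2}\label{I2}\\
  \lmax(F^{(q)})&\ge\lambda+\lmin(Q_q)-O(\Delta^3)
     &&\text{if }Q_q\succ0. \tag{I3}\label{I3}
\end{align}
Here $J_q=\partial\hat\theta/\partial\theta$, which equals $I$ for the
additive noise above.
\end{definition}

Theorem~4.3 of \cite{ak} asserts \eqref{I1}--\eqref{I3} for the FIM at the
quantized weights whenever $J_q\approx I$. It adds that \eqref{I2} is an
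equality at leading order only if $Q_q=0$. The statement refers to
$F(\hat\theta)$, while the proof averages over the noise, so we test both
readings. The proof takes $Q_q$ to be the second moment of the first-order
change in the score, which is the matrix $Q$ of \eqref{eq:Q}.

\section{Failure of Inflation Under Weight Quantization}
\label{sec:counter}

A logistic model has its largest Fisher information when its two outcomes are
equally likely. Any perturbation from that point must lower it.

\begin{proposition}[Deflation in the logistic model]
\label{prop:counter}
Let $d=1$, $\Vocab=\{0,1\}$, $p_1(w)=1/(1+e^{-w})$ and $\theta=0$. Then
Assumption~\ref{ass:reg} holds, $J_q=1$ and $Q=\Delta^2/192>0$, but
\[
  F(\hat\theta)<F\quad\text{almost surely},
  \qquad
  \Fbar=F-Q+O(\Delta^4).
\]
Thus \eqref{I1}--\eqref{I3} fail for $\Fbar$. They also fail for
$F(\hat\theta)$: for every fixed $C>0$, the probability that
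$F(\hat\theta)\ge F-C\Delta^3$ tends to zero.
\end{proposition}

\begin{proof}
Here $s_v(w)=v-p_1(w)$, so $F(w)=-H_v(w)=f(w)$, where
\[
  f(w)=p_0(w)p_1(w)=\frac1{2+2\cosh w}=\frac14-\frac{w^2}{16}+O(w^4).
\]
Hence $f(w)<f(0)$ for $w\ne0$, and $Q=\frac{\Delta^2}{12}\cdot\frac1{16}$.
Averaging gives $\Fbar=\frac14-\frac{\Delta^2}{192}+O(\Delta^4)$. This
contradicts \eqref{I2}, which the conclusions of \eqref{I1} and \eqref{I3}
both imply. For small $\Delta$ we have $f(\epsilon)\le\frac14-\epsilon^2/32$.
The last event in the statement therefore forces
$\abs{\epsilon}\le\sqrt{32C}\,\Delta^{3/2}$, which has probability
$O(\Delta^{1/2})$.
\end{proof}

\begin{remark}[Scope of the counterexample]
\label{rem:scope}
Since \eqref{I2} involves neither $J_q$ nor $Q_q$, no reinterpretation of
these matrices restores it. The convexity condition in
\cite[Assumption~3.1]{ak} belongs to a different result, and is neither
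assumed in Theorem~4.3 nor used in its proof. Three natural changes of
setting do not help either.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{Generic weights in any dimension.} For $d$ independent logistic
bits, $F(w)=\operatorname{diag}(f(w_i))$ and $Q=\Delta^2F^2/12\succ0$.
Consider the open set where $\cosh\theta_1<2$ and
$\abs{\theta_1}<\abs{\theta_i}$ for all $i>1$. For small $\Delta$, both
$\lmax(\Fbar)$ and $\E\lmax(F(\hat\theta))$ equal
\[
  \E f(\theta_1+\epsilon_1)
  =\lambda+\tfrac1{24}f''(\theta_1)\Delta^2+O(\Delta^4).
\]
Here $f''(\theta_1)<0$, because $f''=f(1-6f)$ and $f(\theta_1)>\frac16$.
\item \emph{Actual rounding.} Rounding to the nearest of $2^q$ equally spaced
levels from $-1$ to $1$ sends $0$ to $\pm\Delta/2$. There
$f=\frac14-\frac{\Delta^2}{64}+O(\Delta^4)$.
\item \emph{Labels drawn from the unquantized model.} Replace the logit $w$
by $g=\tanh w$ and keep $\theta=0$, so that $F=\frac14$. Then
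$s_v(w)=(1-g^2)(v-p_1(w))$, and
\[
  \sum_vp_v(0)\,s_v(w)^2
  =\tfrac14(1-g^2)^2\bigl(1+\tanh^2\tfrac g2\bigr)
  \le\tfrac14(1-g^2).
\]
Averaging at $w=\epsilon$ again gives a loss of order $\Delta^2$.
\end{enumerate}
\end{remark}

\section{Strict Inflation for the Linearized Score}
\label{sec:linear}

The calculation in \cite{ak} in effect keeps the probabilities $p_v$ fixed
and replaces $s_v(\hat\theta)$ by its linearization. The matrix it describes
is therefore
\[
  \Flin=\E\sum_vp_v\,(s_v+H_v\epsilon)(s_v+H_v\epsilon)^\top .
\]
For this matrix the theorem holds in a stronger form.

\begin{theorem}[Inflation without remainder or genericity]
\label{thm:linear}
Under Assumption~\ref{ass:reg}, for every $\Delta>0$ we have $\Flin=F+Q$ with
$Q\succeq\frac{\Delta^2}{12}F^2\succeq0$, and
\[
  \lmax(\Flin)\;\ge\;\lambda+
  \max\Bigl\{\lmin(Q),\ \frac{\lambda^2\Delta^2}{12}\Bigr\}.
\]
In particular, \eqref{I1}--\eqref{I3} hold for $\Flin$ with $Q_q=Q$ and zero
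remainder, and \eqref{I2} is never an equality at leading order.
\end{theorem}

\begin{proof}
The cross terms in $\Flin$ vanish because $\E\epsilon=0$, which leaves $F+Q$.
For any $x\in\R^d$, convexity of the squared norm and \eqref{eq:info} give
\[
  x^\top Qx=\frac{\Delta^2}{12}\sum_vp_v\norm{H_vx}^2
  \ge\frac{\Delta^2}{12}\Bigl\lVert\sum_vp_vH_vx\Bigr\rVert^2
  =\frac{\Delta^2}{12}\norm{Fx}^2 .
\]
Take a unit vector $u$ with $Fu=\lambda u$. Then
$\lmax(F+Q)\ge\lambda+u^\top Qu$, and $u^\top Qu$ is at least both $\lmin(Q)$
and $\lambda^2\Delta^2/12$.
\end{proof}

\begin{remark}[Relation to the original argument]
The splitting $F+Q$ is from \cite{ak}, and testing on a top eigenvector is
the textbook proof of the case of Weyl's inequality used there. The gain
comes from keeping $u^\top Qu$ and applying \eqref{eq:info}, which makes the
hypothesis $Q\succ0$ unnecessary.

By \eqref{eq:Q}, that hypothesis holds exactly when the $H_v$ have no common
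nonzero null vector. It fails at every $\theta$ for a softmax model with free
output biases. Indeed, the direction $x$ that shifts all biases equally
satisfies $x^\top s_v(w)=0$ for all $w$ and $v$, and hence $H_vx=0$. For such
models $\lmin(Q)=0$, while the term $\lambda^2\Delta^2/12$ remains positive.
\end{remark}

\section{A Necessary and Sufficient Condition for Inflation}
\label{sec:exact}

We return to the exact FIM. Let $L=\sum_i\partial_i^2$ be the Laplacian in
the weights, acting entrywise. The next result combines the noise expansion
of \cite{bishop,an} with first-order perturbation of a possibly multiple
eigenvalue \cite[Chapter~II]{kato}. Both steps are classical, and we prove
both.

\begin{theorem}[Second-order change of the dominant eigenvalue]
\label{thm:exact}
Suppose that each $p_v$ is $C^4$ near $\theta$, and set
\[
  M=\tfrac1{24}(LF)(\theta),
  \qquad
  \kappa=\max\{u^\top Mu:\ Fu=\lambda u,\ \norm u=1\}.
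\]
Then
\begin{equation}
  \Fbar=F+\Delta^2M+O(\Delta^3),
  \qquad
  \lmax(\Fbar)=\lambda+\kappa\Delta^2+O(\Delta^3).
  \label{eq:law}
\end{equation}
Consequently, for $F^{(q)}=\Fbar$:
\begin{enumerate}[label=(\alph*)]
\item \eqref{I2} holds if and only if $\kappa\ge0$, and inflation is strict
at order $\Delta^2$ if and only if $\kappa>0$;
\item \eqref{I1} holds if and only if $M\succeq0$, and in that case
\eqref{I1}--\eqref{I3} all hold with $Q_q=\Delta^2M$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $w\mapsto F(w)$ is $C^3$ near $\theta$, so uniformly in $\epsilon$,
\[
  F(\theta+\epsilon)=F+\sum_i\epsilon_i\,\partial_iF
  +\tfrac12\sum_{i,j}\epsilon_i\epsilon_j\,\partial_i\partial_jF+O(\Delta^3).
\]
Averaging gives the first formula in \eqref{eq:law}. Testing it on a vector
attaining $\kappa$ gives the lower bound in the second.

For the upper bound, put $N=M-\kappa I$, and choose $\gamma>0$ so that every
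eigenvalue of $F$ other than $\lambda$ is at most $\lambda-\gamma$. Write a
unit vector as $x=u+y$, with $u$ in the $\lambda$-eigenspace of $F$ and $y$
orthogonal to that eigenspace. Since $u^\top Nu\le0$,
\[
  x^\top Nx=u^\top Nu+y^\top N(x+u)\le2\norm N\norm y .
\]
Therefore
\[
  x^\top(F+\Delta^2M)x-\lambda-\kappa\Delta^2
  \le-\gamma\norm y^2+2\Delta^2\norm N\norm y
  \le\Delta^4\norm N^2/\gamma .
\]
Maximizing over $x$ completes the proof of \eqref{eq:law}, and (a) follows.

If \eqref{I1} holds, then $M=\lim_{\Delta\to0}Q_q/\Delta^2\succeq0$.
Conversely, if $M\succeq0$, then \eqref{eq:law} and
$\kappa\ge\lmin(M)\ge0$ give \eqref{I1}--\eqref{I3} with $Q_q=\Delta^2M$.
\end{proof}

\begin{remark}[The omitted terms]
\label{rem:omitted}
The product rule applied to $F(w)$ gives
$\Delta^2M=Q+\frac{\Delta^2}{24}(B_1+B_2)$, where
\begin{align*}
  B_1&=\sum_vp_v\bigl[(Ls_v)s_v^\top+s_v(Ls_v)^\top\bigr],\\
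  B_2&=\sum_v\Bigl[(Lp_v)\,s_vs_v^\top
       +2\sum_i(\partial_ip_v)\,\partial_i(s_vs_v^\top)\Bigr].
\end{align*}
The proof in \cite{ak} retains only $Q$. The term $B_1$ comes from
multiplying the $O(\norm\epsilon^2)$ error in the score by the unperturbed
score. That product is of second order, although \cite{ak} treats it as third
order. It is the matrix analogue of the third-derivative term in
\cite[Eq.~(18)]{rifai}. The term $B_2$ comes from the change in the
distribution of $v$. In Proposition~\ref{prop:counter}, $B_1=0$ and
$B_2=-\frac14$, so the omitted contribution is exactly $-2Q$.
\end{remark}

\section{An Exact Decomposition of the Averaged Fisher Matrix}
\label{sec:decomp}

The form of \eqref{I1} can be kept without a sign condition if the matrix
near the identity is allowed to depend on the model. We use the standard
factorization of the FIM through the square roots of the probabilities
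\cite{amari}.

\begin{proposition}[Remainder-free decomposition]
\label{prop:decomp}
Suppose that each $p_v$ is $C^3$ near $\theta$. For small $\Delta$ there are
matrices $J=I+O(\Delta^2)$ and $R\succeq0$ such that $\Fbar=J^\top FJ+R$.
Hence
\[
  \lmax(\Fbar)\ge\lmax(J^\top FJ)+\lmin(R)\ge\lambda-O(\Delta^2),
\]
and the exponent $2$ cannot be improved in general.
\end{proposition}

\begin{proof}
Let $A(w)$ have rows $\sqrt{p_v(w)}\,s_v(w)^\top$, so that
$F(w)=A(w)^\top A(w)$. Since $A(\cdot)$ is $C^2$ and $\E\epsilon=0$, the mean
$\Abar=\E A(\hat\theta)$ equals $A+O(\Delta^2)$. Let $A^+$ be the
Moore--Penrose inverse, so that $P=AA^+$ is the orthogonal projection onto
the range of $A$. Put $J=I+A^+(\Abar-A)$. Then $J=I+O(\Delta^2)$ and
$AJ=P\Abar$. For every $x$,
\[
  x^\top J^\top FJx=\lVert P\Abar x\rVert^2\le\lVert\Abar x\rVert^2
  \le\E\lVert A(\hat\theta)x\rVert^2=x^\top\Fbar x .
\]
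Thus $R=\Fbar-J^\top FJ\succeq0$. Testing on a top eigenvector of
$J^\top FJ=F+O(\Delta^2)$ gives the eigenvalue bounds.
Proposition~\ref{prop:counter} shows that the exponent is sharp.
\end{proof}

\begin{remark}[Why the decomposition does not give inflation]
The matrix $J$ is not the Jacobian of the quantizer. Both $J-I$ and $R$ are
$O(\Delta^2)$, so replacing $J$ by $I$ can discard a term larger than $R$.
\end{remark}

\section{Limitations}
\label{sec:limitations}

First, we have not proved \cite[Theorem~4.3]{ak} as stated;
Proposition~\ref{prop:counter} shows that this is impossible. Each positive
result changes it in a specific way. Theorem~\ref{thm:linear} changes the
matrix, Theorem~\ref{thm:exact} adds a sign condition that is also necessary,
and Proposition~\ref{prop:decomp} changes $J_q$ and weakens the eigenvalue
bound.

Second, Sections~\ref{sec:exact} and~\ref{sec:decomp} assume more than two
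derivatives. Some extra smoothness is unavoidable. Take $\theta=0$ and the
binary model $p_1(w)=\sin^2(\phi(w)/2)$, where $\phi(0)=\pi/2$ and
$\phi'(w)=1-\abs w^{3/2}$. This model is $C^2$ and has $F(w)=\phi'(w)^2$, so
$F-\Fbar$ is positive and of order $\Delta^{3/2}$.

Third, the positive results concern averaged matrices. The lower bounds for
$\lmax(\Fbar)$ pass to $\E\lmax(F(\hat\theta))$ by convexity of $\lmax$, but
we do not claim the necessity statements for that quantity.

Fourth, we work with the idealized noise of \cite{ak}, and the implied
constants depend on the model and its dimension. We draw no conclusion about
the sign of $\kappa$ in trained language models, or about the measurements in
\cite{ak}, which use a surrogate for the FIM.

\section{Conclusion}

Quantization noise need not inflate the dominant Fisher eigenvalue. Inflation
always occurs for the linearized score with fixed label probabilities, where
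it follows from the information identity and one test vector. For the exact
averaged FIM of a smooth model, the change is $\kappa\Delta^2+O(\Delta^3)$,
and the lower bound asserted in \cite{ak} holds precisely when
$\kappa\ge0$. That condition already fails for a single logistic unit.

\begin{thebibliography}{99}

\bibitem{ak}
R.~Z. Alekberli and H.~Karimov.
Spectral perturbation of the empirical Fisher information matrix under weight
quantization. arXiv preprint, June 2026.

\bibitem{amari}
S.~Amari. \emph{Information Geometry and Its Applications}. Springer, 2016.

\bibitem{an}
G.~An. The effects of adding noise during backpropagation training on a
generalization performance. \emph{Neural Computation} 8 (1996), 643--674.

\bibitem{bishop}
C.~M. Bishop. Training with noise is equivalent to Tikhonov regularization.
\emph{Neural Computation} 7 (1995), 108--116.

\bibitem{kaa}
R.~Karakida, S.~Akaho and S.~Amari. Universal statistics of Fisher
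information in deep neural networks: mean field approach. AISTATS, 2019.
arXiv:1806.01316.

\bibitem{kato}
T.~Kato. \emph{Perturbation Theory for Linear Operators}, second edition.
Springer, 1976.

\bibitem{kunstner}
F.~Kunstner, L.~Balles and P.~Hennig. Limitations of the empirical Fisher
approximation for natural gradient descent. NeurIPS, 2019.

\bibitem{martens}
J.~Martens. New insights and perspectives on the natural gradient method.
\emph{Journal of Machine Learning Research} 21(146) (2020), 1--76.

\bibitem{orvieto}
A.~Orvieto, H.~Kersting, F.~Proske, F.~Bach and A.~Lucchi. Anticorrelated
noise injection for improved generalization. ICML, 2022. arXiv:2202.02831.

\bibitem{pw}
J.~Pennington and P.~Worah. The spectrum of the Fisher information matrix of
a single-hidden-layer neural network. NeurIPS, 2018.

\bibitem{rifai}
S.~Rifai, X.~Glorot, Y.~Bengio and P.~Vincent. Adding noise to the input of a
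model trained with a regularized objective. Technical Report 1359,
Universit\'e de Montr\'eal, 2011. arXiv:1104.3250.

\bibitem{fit}
B.~Zandonati et al. FIT: a metric for model sensitivity. arXiv:2210.08502,
2022.

\end{thebibliography}

\end{document}
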